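# ON LOGARITHM-FREE RATES OF ESTIMATION IN POLYNOMIALLY PARAMETRIZED MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated least squares estimation of a bounded regression function is studied for classes whose value at each point is a polynomial of degree at most $D$ in $N$ parameters. Orthogonal series correspond to $D=1$; low-rank matrices and tensors and polynomial networks are nonlinear examples. The Vapnik–Chervonenkis theory gives errors of order $V\ln(n)/n$, where $V=N\ln(eD)$. It is shown that the factor $\ln(n)$ is superfluous for every such class and every design distribution. It is removed from a uniform relative deviation inequality, from the generalization error, and from the Hellinger risk of the maximum likelihood estimator. All constants are absolute, and neither identifiability nor boundedness of the parameters is assumed.

2020 *Mathematics Subject Classification*: 62G08, 62G07, 62F10, 60E15.

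*Key words and phrases*: truncated least squares, orthogonal series, polynomial method, local entropy, maximum likelihood, convergence rate.

**1. Introduction.** Suppose that we observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $Y_i=f(X_i)+\eta_i$, $E(\eta_i\mid X_i)=0$ and $|f|\le B$. The $X_i$ have an arbitrary distribution $\mu$ on a measurable space $\mathcal X$. We write $\mu_n$ for their empirical distribution, and $\|\cdot\|$, $\|\cdot\|_n$ for the norms of $L^2(\mu)$, $L^2(\mu_n)$.

Given a class $F$ of real measurable functions, the *truncated least squares estimator* is obtained in two steps. First we choose, measurably, $\widehat f_n\in F$ such that

$$R_n(\widehat f_n)\le\inf_{g\in F}R_n(g)+\frac{B^2}{n},\qquad R_n(g)=\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2. \tag{1}$$

Then we put

$$\bar f_n=T_B\widehat f_n,\qquad T_Bg=\max\{-B,\min\{g,B\}\}. \tag{2}$$

Its accuracy is measured by the *generalization error* $\|\bar f_n-f\|^2$.

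We call $F=\{g_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^N$, a *polynomial class of degree* $D\ge1$ if $\theta\mapsto g_\theta(x)$ is a polynomial of degree at most $D$ for each $x$. The set $\Theta$ is arbitrary, and the coefficients are arbitrary measurable functions of $x$. For such a class we put $V=N\ln(eD)$.

Popiński [15] studied (2) when $F$ is spanned by $N$ orthogonal functions. The Vapnik–Chervonenkis theory allowed him to dispense with a lower bound on the design density, but his rates fell short of Stone's optimal ones [17]. A sharper use of that theory gives a stochastic error of order $V\ln(n)/n$ (see [7, Theorems 11.3 and 11.5], and [6] for the VC-dimension of polynomial classes). The logarithm in the underlying deviation inequality is unavoidable if only the VC-dimension is known [12].

For linear classes, Mourtada, Vaškevičius and Zhivotovskiy [13] removed the logarithm in expectation, using a leave-one-out identity specific to linear least squares. Their bound with high probability, for a different estimator, retains it.

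The situation in density estimation is similar. The general bounds based on VC-dimension contain $\ln(n)$ [2]. The bounds for maximum likelihood in [19] avoid it only if a local bracketing entropy has been estimated, which is delicate in singular models [5]. The likelihood ratio theory of semialgebraic models in [4] is asymptotic. The covering estimates of [20] and [14] depend, respectively, on the ambient dimension and on the local structure of the model.

In the present work the logarithm is removed for all polynomial classes at once. Theorem 2.1 compares empirical and true means, uniformly over the class, with a remainder of order $V/n$. Theorems 3.1 and 3.2 give the rate $V/n$ for the generalization error. Theorem 4.1 shows that in every correctly specified polynomial model the maximal log-likelihood ratio is at most $22V+2t$ with probability $1-e^{-t}$, for every $n$, and that maximum likelihood attains the rate $V/n$. To our knowledge these results were not available for general nonlinear classes, and the inequality for level sets in Corollary 2.1 is new even for linear ones.

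The proofs count the dimension of spaces of polynomials instead of shattered sets. Section 2 develops this method, and Sections 3 and 4 apply it to regression and to maximum likelihood. The letter $C$ denotes absolute constants which may change from line to line.

**2. A substitute for the Vapnik–Chervonenkis dimension.** Only the following property of a class will be used.

DEFINITION 2.1. Let $\mathcal P_k(F)$ be the space of functions on $F$ spanned by the products $g\mapsto g(x_1)\cdots g(x_j)$, where $0\le j\le k$ and $x_1,\dots,x_j\in\mathcal X$. Put $h_F(k)=\dim\mathcal P_k(F)$. For an integer $N\ge1$ and a real $\Delta\ge1$, we say that $F$ has *type* $(N,\Delta)$ if

$$h_F(k)\le\Delta\binom{N+k}{N},\qquad k=0,1,\dots$$

We then write $V=N+\ln\Delta$.

Since $\binom{N+k}{N}x^k(1-x)^N\le1$ for $0<x<1$, the choice $x=e^{-\kappa}$ gives

$$h_F(k)\le\Delta(2/\kappa)^Ne^{\kappa k},\qquad 0<\kappa\le1. \tag{3}$$

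LEMMA 2.1. (i) *A polynomial class of degree $D$ in $N$ parameters has type $(N,D^N)$, so that $V=N\ln(eD)$.*

(ii) *Let $F$ have type $(N,\Delta)$, and associate with each $g\in F$ a function $\widetilde g$ on a set $\mathcal Z$. If $g\mapsto\widetilde g(z)$ belongs to $\mathcal P_D(F)$ for each $z$, then $\{\widetilde g:g\in F\}$ has type $(N,D^N\Delta)$. In particular, translates of $F$ have the same type as $F$.*

(iii) *If $F$ has type $(N,\Delta)$, then $\{g/s:g\in F,\ s>0\}$ has type $(N+1,\Delta)$.*

Proof. In (i), a product of at most $k$ values is a polynomial in $\theta$ of degree at most $Dk$. In (ii), it is an element of $\mathcal P_{Dk}(F)$. Both claims follow from $\binom{N+Dk}{N}\le D^N\binom{N+k}{N}$. In (iii), a product of $j$ values is $s^{-j}$ times an element of $\mathcal P_j(F)$, and $\sum_{j\le k}\binom{N+j}{N}=\binom{N+1+k}{N+1}$. ■

REMARK 2.1. As $h_F(1)<\infty$, the class $F$ lies in a finite-dimensional space of functions, so each subclass has a countable dense subset. The quantities maximized below are continuous in $g$. All suprema can therefore be taken over countable sets.

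Unless stated otherwise, $F$ now has type $(N,\Delta)$. The next lemma says that, for polynomials of degree $k$, a union bound over $F$ costs only a factor $h_F(k)$. Its proof is the classical construction of an Auerbach basis. A related comparison of suprema with moments is due to Barvinok [3].

LEMMA 2.2. *Let $G\subset F$ be countable. Let $Z_g(\omega)=c(g)\Pi(g,\omega)$, $g\in G$, be random variables, where $c(g)$ is nonrandom and $\Pi(\cdot,\omega)\in\mathcal P_k(F)$ for every $\omega$. Then for $0<\beta\le1$,*

$$E\sup_{g\in G}|Z_g|^\beta\le h_F(k)\sup_{g\in G}E|Z_g|^\beta .$$

Proof. Assume that the right side is finite, and identify variables which agree a.s. By the equality of row and column rank, the $Z_g$ span a space of dimension $l\le h_F(k)$; we may suppose $l\ge1$. On this space $Z\mapsto E|Z|^\beta$ is continuous, homogeneous and positive away from zero. Hence the $Z_g$ form a bounded set.

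Fix $a>1$ and choose $g_1,\dots,g_l$ so that $|\det(Z_{g_1},\dots,Z_{g_l})|$, computed in some basis, is at least $1/a$ times its supremum. By Cramer's rule, every $Z_g$ is a combination of the $Z_{g_j}$ with coefficients of modulus at most $a$. Thus $\sup_g|Z_g|^\beta\le a^\beta\sum_j|Z_{g_j}|^\beta$ a.s. Take expectations and let $a\downarrow1$. ■

DEFINITION 2.2. For $K\ge1$, let $\Phi_K$ be the set of continuous nondecreasing functions $\varphi:[0,\infty)\to[0,1]$ such that $\varphi(0)=0$ and $|\varphi(s)-\varphi(s')|\le K|\ln(s/s')|$ for $s,s'>0$.

For example, $\min\{s^p,1\}$ belongs to $\Phi_p$ for $p\ge1$.

The following packing bound does not depend on the radius $r$, which is why the logarithm disappears. Its proof adapts the products used by Rónyai, Babai and Ganapathy [16] to count zero patterns. Their triangular matrix is replaced by a perturbed identity matrix (cf. [1]).

LEMMA 2.3. *Let $\varphi\in\Phi_K$, let $\nu$ be a finite measure on $\mathcal X$, and let $r>0$, $0<\delta\le1$. Suppose that $g_1,\dots,g_M\in F$ and that the functions $u_a=\varphi(|g_a|)$ satisfy*

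$$\int u_a\,d\nu\le r^2,\qquad\int(u_a-u_b)^2\,d\nu\ge\delta^2r^2\quad(a\ne b).$$

*Then $M\le\Delta^2(128K/\delta^2)^{2N}$.*

Proof. Assume $M\ge2$ and put $\lambda=16K\ln(M)/(\delta^2r^2)$. Let $(x_i,s_i)$ be the points of a Poisson process on $\mathcal X\times(0,\infty)$ with the finite intensity measure $\lambda\,\nu\otimes d\varphi$. Define

$$A_a=\{i:|g_a(x_i)|>s_i\},\qquad\Pi_a(g)=\prod_{i\in A_a}\frac{g(x_i)}{s_i}.$$

Then $|\Pi_b(g_b)|\ge1$. Cancelling common factors, we get

$$R_{ab}:=\left|\frac{\Pi_a(g_b)}{\Pi_b(g_b)}\right|=\prod_{i\in A_a\triangle A_b}w_b(x_i,s_i),\qquad w_b(x,s)=\min\left\{\frac{|g_b(x)|}{s},\frac{s}{|g_b(x)|}\right\}.$$

Since $\varphi\in\Phi_K$,

$$1-w_b(x,s)\ge1-\exp\left(-\frac{|u_b(x)-\varphi(s)|}{K}\right)\ge\frac{|u_b(x)-\varphi(s)|}{2K}.$$

An index $i$ lies in $A_a\triangle A_b$ when $s_i$ is between $|g_a(x_i)|$ and $|g_b(x_i)|$. The integral of the last expression over this range of $s$, with respect to $d\varphi$, is $(u_a(x)-u_b(x))^2/(4K)$. The exponential formula for Poisson processes therefore gives, for $a\ne b$,

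$$ER_{ab}\le\exp\left(-\frac{\lambda\delta^2r^2}{4K}\right)=M^{-4}.$$

Hence $P\{R_{ab}>1/M\}\le M^{-3}$.

The cardinality $|A_a|$ is a Poisson variable with mean at most $\lambda r^2$, and $\lambda r^2\ge16\ln M$. Consequently,

$$P\{|A_a|>2\lambda r^2\}\le\exp((e-3)\lambda r^2)\le M^{-4}.$$

As $M^{-1}+M^{-3}<1$, there is a realization in which all $R_{ab}\le1/M$, $a\ne b$, and all $|A_a|\le k:=\lfloor32K\ln(M)/\delta^2\rfloor$.

For this realization the matrix $(\Pi_a(g_b)/\Pi_b(g_b))$ is strictly diagonally dominant, hence invertible. Thus $\Pi_1,\dots,\Pi_M$ are linearly independent in $\mathcal P_k(F)$. By (3) with $\kappa=\delta^2/(64K)$,

$$M\le h_F(k)\le\Delta(128K/\delta^2)^NM^{1/2}.\qquad ■$$

We also need Dudley's inequality in its tail form.

LEMMA 2.4 (see [18, Theorem 8.1.6]). *Let $T\subset\mathbb R^n$ lie in the Euclidean ball of radius $\rho$ centred at zero. Let $M(\delta)$ be the largest cardinality of a $\delta\rho$-separated subset of $T$. If $\xi_i$ are independent random signs and $v\ge1$, then with probability at least $1-2e^{-v^2}$,*

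$$\sup_{z\in T}\Big|\sum_{i=1}^n\xi_iz_i\Big|\le C\rho\Big(v+\int_0^1\sqrt{\ln M(\delta)}\,d\delta\Big).$$

THEOREM 2.1. *Let $\varphi\in\Phi_K$, $0<\varepsilon\le1$ and $t>0$. With probability at least $1-e^{-t}$, all the functions $u=\varphi(|g|/s)$, $g\in F$, $s>0$, satisfy*

$$\left|\int u\,d\mu_n-\int u\,d\mu\right|\le\varepsilon\int u\,d\mu+C\,\frac{N\ln(2K)+\ln\Delta+t}{\varepsilon n}.$$

Proof. By Lemma 2.1(iii) it suffices to treat $s=1$. Put $V_K=N\ln(2K)+\ln\Delta$ and $b=C_0(V_K+t)/\varepsilon$, where $C_0$ is a large absolute constant; in particular $\varepsilon b\ge2$. Let $X_1',\dots,X_n'$ be an independent copy of the design, and write

$$S=\sum_iu(X_i),\qquad S'=\sum_iu(X_i'),\qquad m=n\int u\,d\mu.$$

Suppose that some $u$ has $y:=|S-m|>\varepsilon m+b$. Since $\operatorname{Var}S'\le m$, with conditional probability at least $1/2$ this $u$ satisfies

$$|S'-m|\le\sqrt{2m}\le(\varepsilon m+b)/2<y/2.$$

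In that case $|S-S'|\ge y/2$ and $\varepsilon(S+S')+b\le7y/2$. The probability to be estimated is thus at most twice the probability that

$$|S-S'|\ge\frac{\varepsilon(S+S')+b}{7}\quad\text{for some }u. \tag{4}$$

Interchanging $X_i$ and $X_i'$ at random, we may replace $S-S'$ by $\sum_i\xi_i(u(X_i)-u(X_i'))$ and regard the $2n$ points as fixed. For $j\ge0$, let $\mathcal U_j$ consist of those $u$ for which $S+S'\le r_j^2:=2^jb/\varepsilon$. If $j$ is the least index with $u\in\mathcal U_j$, then the right side of (4) is at least

$$\frac{2^jb}{14}=\frac{r_j\sqrt{2^jC_0(V_K+t)}}{14}. \tag{5}$$

Apply Lemma 2.4 to the vectors $(u(X_i)-u(X_i'))_{i\le n}$, $u\in\mathcal U_j$, with $\rho=\sqrt2\,r_j$ and $v^2=2^j(t+2)$. Lemma 2.3, for the counting measure on the $2n$ points, gives $M(\delta)\le\Delta^2(128K/\delta^2)^{2N}$. So the supremum over $\mathcal U_j$ is at most $Cr_j(v+\sqrt{V_K})$, except with probability $2e^{-v^2}$. This is less than (5) if $C_0$ is large. Finally, $4\sum_{j\ge0}e^{-2^j(t+2)}\le e^{-t}$. ■

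COROLLARY 2.1. *Let $0<\varepsilon,\gamma\le1$ and $t>0$, and put $\rho_n=C(N\ln(2/\gamma)+\ln\Delta+t)/(\varepsilon n)$. With probability at least $1-e^{-t}$, for all $g\in F$ and $s>0$,*

$$\begin{aligned}(1-\varepsilon)\,\mu\{|g|>(1+\gamma)s\}&\le\mu_n\{|g|>s\}+\rho_n,\\ \mu_n\{|g|>(1+\gamma)s\}&\le(1+\varepsilon)\,\mu\{|g|>s\}+\rho_n.\end{aligned}$$

Proof. The function $\varphi(s)=\min\{1,\ln^+(s)/\ln(1+\gamma)\}$ belongs to $\Phi_{2/\gamma}$. It lies between the indicators of $(1+\gamma,\infty)$ and $(1,\infty)$. Apply Theorem 2.1. ■

REMARK 2.2. The term $N\ln(2/\gamma)$ cannot be improved, even for linear classes. Let $\mu$ be uniform on an array with $l$ rows and $q\ge16$ columns. Let $F$ consist of the functions which, in each row, are combinations of $\cos(\pi i/q)$ and $\sin(\pi i/q)$, where $i$ is the column index. Thus $N=2l$.

Take $n=\lfloor lq\ln(q)/4\rfloor$. Each entry is missed by the sample with probability at least $q^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, a given row has a missed entry with probability at least $3/4$. Hence, with probability at least $1/2$, at least half of the rows have one.

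In each such row choose a missed entry $i_0$ and put $g=\cos(\pi(i-i_0)/q)$. Put $g=0$ in the other rows. For $s=\cos(\pi/q)$ and $\gamma=q^{-2}$ we obtain

$$\mu_n\{|g|>s\}=0,\qquad\mu\{|g|>(1+\gamma)s\}\ge\frac1{2q}\ge\frac{N\ln(1/\gamma)}{64n}.$$

**3. Convergence of the generalization error.** We first assume that, for some $\sigma>0$,

$$E(e^{\lambda\eta_i}\mid X_i)\le e^{\lambda^2\sigma^2/2},\qquad\lambda\in\mathbb R. \tag{6}$$

This holds in particular when $|Y_i|\le\sigma$.

LEMMA 3.1. *Assume* (6), *fix the design points and a function $g_0$, and put*

$$W=\sup\left\{\frac{|\sum_i\eta_iv(X_i)|}{\sqrt n\,\|v\|_n}:v\in F-g_0,\ \|v\|_n>0\right\},$$

*with $\sup\emptyset=0$. Then $E\exp(W^2/(8\sigma^2))\le4\Delta8^N$.*

Proof. Each quotient exceeds $s$ with probability at most $2e^{-s^2/(2\sigma^2)}$, so its moment of order $2j$ is at most $2\,j!\,(2\sigma^2)^j$. Lemma 2.2 with $\beta=1$ gives $EW^{2j}\le2h_F(2j)\,j!\,(2\sigma^2)^j$. By (3) with $\kappa=1/4$,

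$$E\exp\left(\frac{W^2}{8\sigma^2}\right)\le2\Delta8^N\sum_{j\ge0}\left(\frac{e^{1/2}}4\right)^j\le4\Delta8^N.\qquad ■$$

Write $\zeta(g)=R_n(g)-\inf_FR_n$ for the excess empirical risk of $g$.

THEOREM 3.1. *Assume* (6), *and let $0<\varepsilon\le1$, $t>0$. With probability at least $1-e^{-t}$, every $g\in F$ satisfies*

$$\|T_Bg-f\|^2\le(1+\varepsilon)\Big(\inf_{g'\in F}\|g'-f\|_n^2+\zeta(g)\Big)+C\,\frac{(\sigma^2+B^2)(V+t)}{\varepsilon n}. \tag{7}$$

*In particular, the estimator defined by* (1) *and* (2) *satisfies*

$$E\|\bar f_n-f\|^2\le(1+\varepsilon)\inf_{g\in F}\|g-f\|^2+C\,\frac{(\sigma^2+B^2)V}{\varepsilon n}. \tag{8}$$

Proof. Given the design, choose $g_0\in F$ which attains the infimum in (7) to within $B^2/n$. For $g\in F$ put $x=\|g-f\|_n$ and $y=(\|g_0-f\|_n^2+\zeta(g))^{1/2}$. The inequality $R_n(g)\le R_n(g_0)+\zeta(g)$ gives

$$x^2\le y^2+\frac2n\sum_i\eta_i(g-g_0)(X_i)\le y^2+\frac{2W}{\sqrt n}(x+y).$$

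Hence $x\le y+2W/\sqrt n$, and so

$$x^2\le(1+\varepsilon/4)y^2+\frac{CW^2}{\varepsilon n}.$$

By Lemma 3.1, $W^2\le C\sigma^2(V+t)$ with probability at least $1-e^{-t}/2$.

Next, for $\varphi(s)=\min\{s^2,1\}$ we have

$$(T_Bg-f)^2\le4B^2\varphi\left(\frac{|g-f|}{2B}\right)\le(g-f)^2.$$

Theorem 2.1 for the class $F-f$ shows that, with probability at least $1-e^{-t}/2$, all $g\in F$ satisfy

$$(1-\varepsilon/4)\|T_Bg-f\|^2\le x^2+C\,\frac{B^2(V+t)}{\varepsilon n}.$$

Since $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$, this proves (7). To obtain (8), integrate over $t$ and use $E\inf_F\|g-f\|_n^2\le\inf_F\|g-f\|^2$. ■

As an example, let $f$ be an $m_1\times m_2$ matrix of rank at most $r$ whose entries are observed with noise. Such matrices form a polynomial class with $N=r(m_1+m_2)$ and $D=2$. So (8) gives the risk $C(\sigma^2+B^2)r(m_1+m_2)/n$ under every sampling distribution. For Gaussian errors with $\sigma=B$ and $n\ge N$, this order is optimal already under uniform sampling [9].

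The exponential tail in (7) also yields almost sure results.

COROLLARY 3.1. *Assume* (6). *Construct $\bar f_n$ from classes $F_n$ with $V=V_n$ and from truncation levels $B_n$ such that $|f|\le B_n$ for large $n$.*

(i) *If the $F_n$ increase, $f$ lies in the $L^2(\mu)$-closure of their union, and $(1+B_n^2)(V_n+\ln n)/n\to0$, then $\|\bar f_n-f\|\to0$ a.s.*

(ii) *If $B_n=B$, and for some $\alpha>0$ we have $V_n=O(n^{1/(1+2\alpha)})$ and $\inf_{F_n}\|g-f\|_\infty=O(n^{-\alpha/(1+2\alpha)})$, then*

$$\|\bar f_n-f\|^2=O(n^{-2\alpha/(1+2\alpha)})\quad\textit{a.s.}$$

Proof. Use (7) with $\varepsilon=1$, $t=2\ln n$, and the Borel–Cantelli lemma. This gives (ii). For (i), note also that $\|g-f\|_n\to\|g-f\|$ a.s. for each fixed $g$. ■

The rate in (ii) is Stone's. Suppose, for instance, that $f$ on $[a,b]^d$ is a sum of $r$ products of bounded univariate functions, each uniformly approximable at the rate $m^{-\alpha}$ by the first $m$ functions of an orthogonal system. Tensor-product series with coefficient arrays of rank at most $r$ have $N=rdm$ and $D=d$. With $m\sim n^{1/(1+2\alpha)}$ they attain the univariate rate, for every design.

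For analytic parametrizations, $\ln n$ is replaced by $\ln\ln n$.

COROLLARY 3.2. *Assume* (6). *Let $F=\{g_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^N$, be any class for which the maps $\theta\mapsto g_\theta(x)$ are entire and real on $\mathbb R^N$. Suppose that $|g_{z\theta}(x)|\le A$ for all $x$, all $\theta\in\Theta$ and all complex $|z|\le2$, where $A\ge B+\sigma$. Then*

$$E\|\bar f_n-f\|^2\le2\inf_{g\in F}\|g-f\|^2+C(\sigma^2+B^2)\frac{N\ln\ln(16An/B)}{n}.$$

Proof. Replace $g_\theta$ by its Taylor polynomial in $\theta$ of degree $D=\lceil\log_2(A^2n/B^2)\rceil$. This produces a class $F'$ with $V=N\ln(eD)$. By Cauchy's estimate in $z$, the uniform error is at most $A2^{-D}\le\tau:=B^2/(An)$.

Every empirical risk changes by at most $\tau(2n^{-1}\sum_i|Y_i|+3A)$, whose mean is at most $5B^2/n$. Hence the approximant of $\widehat f_n$ has $E\zeta\le11B^2/n$ in $F'$. Apply (7) to $F'$ with $\varepsilon=1/2$, integrate over $t$, and return to $F$ by the triangle inequality, using $\tau^2\le B^2/n$. ■

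This covers cosine networks with free frequencies, $\sum_jc_j\cos(\langle w_j,x\rangle+b_j)$ on $[-1,1]^d$. If $\sum_j|c_j|\le L$ and $\|w_j\|_1+|b_j|\le\Omega$, one can take $A=\max\{2Le^{2\Omega},B+\sigma\}$.

When the errors have only a finite variance, as in [15], we replace (1) by the minimax median-of-means criterion of [11]. Let $J\le n$ be odd, and take disjoint blocks $I_1,\dots,I_J$ of $b=\lfloor n/J\rfloor$ indices. Let $Q(g,g')$ be the median over $j$ of

$$Q_j(g,g')=\sum_{i\in I_j}\big[(Y_i-g(X_i))^2-(Y_i-g'(X_i))^2\big].$$

Let $\widetilde f_n\in F$ minimize $\sup_{g'\in F}Q(g,g')$ to within $B^2$.

THEOREM 3.2. *Assume only that $E(\eta_i^2\mid X_i)\le\sigma^2$. Let $t>0$, and let $J$ be the least odd integer exceeding $C_0(V+t)$, where $C_0$ is a sufficiently large absolute constant. If $J\le n$, then with probability at least $1-e^{-t}$,*

$$\|T_B\widetilde f_n-f\|^2\le C\inf_{g\in F}\|g-f\|^2+C\,\frac{(\sigma^2+B^2)(V+t)}{n}.$$

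Proof. We may assume that the infimum is finite. Fix $g_0$ attaining it to within $B^2/n$. Write $|v|_j^2=\sum_{i\in I_j}v(X_i)^2$ and $m(g)=b\|T_Bg-f\|^2$, and put $\Lambda=2^9e$. We claim that each of the following fails with probability at most $e^{-t}/3$.

(a) $|g_0-f|_j^2\le16b\|g_0-f\|^2$ for all but $J/8$ blocks.

(b) For every $g\in F$, $|g-f|_j^2\ge m(g)/4-64B^2$ for all but $3J/16$ blocks.

(c) For every $v\in F-g_0$, $|\sum_{i\in I_j}\eta_iv(X_i)|\le\Lambda\sigma|v|_j$ for all but $J/8$ blocks.

Statement (a) follows from the inequalities of Markov and Hoeffding.

In (b) only the case $m(g)\ge256B^2$ matters. The variable $|T_Bg-f|_j^2$ has mean $m(g)$ and variance at most $4B^2m(g)$. Hence $|g-f|_j^2>m(g)/2$ with probability at least $15/16$. Regarded as functions of a block, the quantities $|g-f|_j^2$ form a class of type $(N,2^N\Delta)$ by Lemma 2.1(ii). Apply Corollary 2.1 to the sample of $J$ blocks, with $\gamma=1$, $\varepsilon=1/16$ and $s=m(g)/4$. For large $C_0$ its remainder is at most $1/16$, and $(15/16)^2-1/16>13/16$.

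For (c), condition on the design and fix a set of $l=\lceil J/8\rceil$ blocks. Consider those $v$ for which $|v|_j>0$ in all of them. The product over these blocks of $\sum_{i\in I_j}\eta_iv(X_i)/|v|_j$ has first absolute moment at most $\sigma^l$. By Lemma 2.2, the probability that some $v$ violates the inequality in all $l$ blocks is at most $h_F(l)\Lambda^{-l}$. Summing over the sets of blocks gives at most $2^J\Delta2^{N+l}\Lambda^{-l}\le e^{V-J/8}$. This proves the claim.

Assume (a)–(c). For every $g\in F$, the three inequalities, with $v=g-g_0$, hold together in more than half of the blocks. In these blocks

$$Q_j(g,g_0)\ge\tfrac12|g-f|_j^2-2|g_0-f|_j^2-3\Lambda^2\sigma^2\ge\frac{m(g)}8-\tau,$$

where $\tau=32b\|g_0-f\|^2+32B^2+3\Lambda^2\sigma^2$. Thus $Q(g,g_0)\ge m(g)/8-\tau$. Since $Q$ is antisymmetric, $\sup_gQ(g_0,g)\le\tau$. It follows that

$$\frac{m(\widetilde f_n)}8-\tau\le Q(\widetilde f_n,g_0)\le\tau+B^2.$$

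Dividing by $b\ge n/(2J)$ completes the proof. ■

**4. Convergence of maximum likelihood estimators.** Now let $F$ be a class of type $(N,\Delta)$ consisting of probability densities with respect to a $\sigma$-finite measure $\nu$. Let $X_1,\dots,X_n$ have an arbitrary density $p_*$, not necessarily in $F$. Put

$$H^2(p)=\int(\sqrt p-\sqrt{p_*})^2\,d\nu,\qquad L_n(p)=\prod_{i=1}^n\frac{p(X_i)}{p_*(X_i)}.$$

The likelihood ratio has degree $n$ in $p$, so applying Lemma 2.2 to it directly would bring back $\ln n$. We show instead that only the terms of degree $O(1+nH^2(p))$ matter. Low-degree truncations of likelihood ratios are familiar, for a different purpose, in the theory of computational hardness [10].

LEMMA 4.1. *Let $U_k(p)$ be the $k$th elementary symmetric polynomial in the numbers $p(X_i)/p_*(X_i)-1$, with $U_k=0$ for $k>n$. Then*

$$E|U_k(p)|\le4^{-k}\exp(48nH^2(p)).$$

Proof. Put $g=p(X_1)/p_*(X_1)-1$ and $a=\int_{\{p_*=0\}}p\,d\nu$. Then

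$$Eg=-a,\qquad H^2(p)=a+E(\sqrt{1+g}-1)^2.$$

For complex $w$ and real $g\ge-1$ we have the elementary inequalities

$$|1+w|\le1+\operatorname{Re}w+\min\{|w|^2/2,\,2|w|\},\qquad\min\{g^2,|g|\}\le6(\sqrt{1+g}-1)^2.$$

For $|z|=4$ they give

$$E|1+zg|\le1+4a+48E(\sqrt{1+g}-1)^2\le1+48H^2(p).$$

The polynomial $\sum_kU_k(p)z^k$ is a product of $n$ independent copies of $1+zg$. Cauchy's formula on the circle $|z|=4$ now yields the assertion. ■

THEOREM 4.1. *For every $n$ and every density $p_*$,*

$$E\sup_{p\in F}\Big[L_n(p)^{1/2}\exp\big(nH^2(p)/4\big)\Big]\le24\,\Delta\,1120^N\le e^{11V}. \tag{9}$$

*Consequently, for $t>0$, with probability at least $1-e^{-t}$,*

$$\ln L_n(p)\le22V+2t-\frac n2H^2(p)\qquad\textit{for all }p\in F. \tag{10}$$

Proof. For $m=1,2,\dots$ let $F_m=\{p\in F:m-1\le nH^2(p)<m\}$. For $p\in F_m$ write

$$L_n(p)=\Pi_m(p)+\sum_{k>70m}U_k(p),\qquad\Pi_m(p)=\sum_{k\le70m}U_k(p).$$

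For a fixed sample, $U_k\in\mathcal P_k(F)$ and $\Pi_m\in\mathcal P_{70m}(F)$. By Lemma 4.1,

$$E|U_k(p)|^{1/2}\le2^{-k}e^{24m}\le e^{-k/3},\qquad k>70m.$$

Also,

$$EL_n(p)^{1/2}=(1-H^2(p)/2)^n\le e^{-(m-1)/2}.$$

The square root is subadditive, so

$$E|\Pi_m(p)|^{1/2}\le e^{-(m-1)/2}+\sum_{k>70m}e^{-k/3}\le2e^{-m/2}.$$

By (3), $h_F(k)\le Ae^{k/560}$ with $A=\Delta\,1120^N$. Apply Lemma 2.2, with $\beta=1/2$, to $\Pi_m$ and to each $U_k$, $k>70m$. We obtain

$$E\sup_{p\in F_m}L_n(p)^{1/2}\le2Ae^{m/8-m/2}+A\sum_{k>70m}e^{k/560-k/3}\le3Ae^{-3m/8}.$$

On $F_m$ we have $\exp(nH^2(p)/4)\le e^{m/4}$. The left side of (9) is therefore at most $3A\sum_{m\ge1}e^{-m/8}\le24A$. Markov's inequality gives (10). ■

COROLLARY 4.1. *Let $\widehat p_n\in F$ maximize the log-likelihood to within $1$. Then*

$$EH^2(\widehat p_n)\le2\inf_{p\in F}\int p_*\ln\frac{p_*}{p}\,d\nu+\frac{46V}{n}.$$

*If $p_*\in F$, then $H^2(\widehat p_n)\le(46V+4t)/n$ with probability at least $1-e^{-t}$.*

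Proof. For any $p\in F$ we have $\ln L_n(\widehat p_n)\ge\ln L_n(p)-1$. By (9) and Jensen's inequality,

$$\tfrac12\big(E\ln L_n(p)-1\big)+\tfrac n4EH^2(\widehat p_n)\le11V.$$

Since $V\ge1$, this is the first claim. The second follows from (10) and $\ln L_n(\widehat p_n)\ge-1$. ■

For $m\times m$ probability tables of rank at most $r$, maximum likelihood thus reaches $L^1$ error $\varepsilon$ from $O(rm/\varepsilon^2)$ observations. This matches the lower bound of Jain and Orlitsky [8], whose efficient algorithm needs an additional factor $\ln^2(r/\varepsilon)$.

Normalizing constants are covered by Lemma 2.1(iii). Hence the corollary applies to every discrete graphical model, with or without hidden variables. If the model has $N$ table entries in $D$ factors, one can take $V=1+N\ln(eD)$. It also applies to densities which are squares of orthogonal series with $N$ terms, for which $V\le2N$.

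**5. Conclusions.** In [15], linearity of the class entered the deviation inequality through a bound on the VC-dimension. That bound does not use the fact that products of values also span spaces of small dimension. This fact survives under polynomial parametrization, and it is enough to give the rate $V/n$ for every design, uniformly over regular and singular points of the model.

Some limitations remain. For nonlinear classes the estimators may be hard to compute. The approximation error in our regression bounds carries a factor larger than one, whereas the factor in the linear results of [13] equals one. Piecewise polynomial parametrizations, such as ReLU networks, are not covered.

The factor $\ln D$ cannot be dropped in general. Interpolation in $\theta$ places any $\binom{N+D}{N}$ given functions in one polynomial class, and the logarithm of this number is of order $N\ln D$ when $D\ge N^2$. We leave open whether the factor is needed for particular models, such as tensors of high order.
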